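# The Exact Reach of Wide-to-Narrow Search over a Convex Region

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greedy Oriented Progression (Li, Chen & Wu, 2026) rests on the idea that a first-order method can optimize a multimodal function globally by using the shape of a convex feasible region and searching from wide to narrow. We determine how far this idea can be taken when the objective is a convex function plus a Gaussian field with isotropic increments. For every convex region in high dimension $d$, the best value within reach of first-order methods is the value $\mathsf V$ of a convex program driven by one Brownian motion. A single wide-to-narrow run reaches $\mathsf V+\varepsilon$ with a number of stochastic gradients and projections that does not depend on $d$. No algorithm with $cd$ exact gradients reaches $\mathsf V-\varepsilon$, except with probability $e^{-cd}$. For long-range fields with roughness exponent $\alpha$ and no convex term, the run attains a fraction $\sqrt\alpha$ of the global optimum over every convex region. With a quadratic term and a large ball as the region, it attains the global optimum. For short-range fields, exponentially many restarts can be necessary.

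## 1. Introduction

High-dimensional objectives are usually minimized with stochastic gradients, although they may have exponentially many local minima. A basic question is how good a point can be found at this cost.

Li, Chen & Wu (2026), building on Chen et al. (2026), proposed Greedy Oriented Progression (GOP). Its iterate is an average of boundary points of a convex region $\Gamma$, so its search begins on the scale of $\Gamma$ and then contracts. Single runs perform well in their experiments. Their global guarantee, however, requires enough starting points for one of them to fall near the minimizer. This leaves open what one run can achieve, how the answer depends on $\Gamma$, and whether another first-order method could do better.

We answer these questions for a standard model of a rugged landscape, $G=F+H$. Here $F$ is a convex bowl and $H$ is a Gaussian field with isotropic increments. This is a random counterpart of test functions such as Rastrigin's. The law of $H$ determines a time horizon $T$ and a decreasing function $v$. For a Brownian motion $W$ in $\mathbb R^d$, the answer is

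$$
\mathsf V=\inf\Big\{E\big[F(Z)+\langle Z,W_T\rangle\big]:\ Z\in\Gamma,\ \ E\big\|Z-E[Z\mid W_s,\,s\le t]\big\|^2\le v(t)\ \text{ for }0<t\le T\Big\}. \tag{1}
$$

The nonconvex field has been replaced by a linear cost that is revealed gradually. The program describes a trade-off.

**Exploration:** While $v(t)$ is large, the final point $Z$ may remain uncertain, but little of the cost is known.

**Exploitation:** More of the cost is revealed only after the possible values of $Z$ have been narrowed to a radius $\sqrt{v(t)}$.

Program (1) is convex in $Z$. This is why no symmetry or product structure of $\Gamma$ is needed.

### 1.1. Contributions

- **An optimal algorithm for every convex region.** One run of Algorithm 1 reaches $\mathsf V+\varepsilon$. It accesses $\Gamma$ only through projections, and its iteration count and batch size are independent of $d$ (Theorem 3.5).
- **A matching converse.** No method with $cd$ gradient queries improves on $\mathsf V$ by $\varepsilon$, even with exponentially many restarts. No stability or computational restriction is imposed (Theorem 3.6).
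- **Global guarantees from one start.** We compare $\mathsf V$ with the global minimum for every convex region (Theorem 3.7). We also give landscapes where the two agree and landscapes where they are far apart (Section 4).

Algorithm 1 keeps the averaging and the wide-to-narrow structure of GOP, but it is a different algorithm. We do not claim that GOP itself attains $\mathsf V$.

### 1.2. Related Literature

**Algorithmic thresholds.** The closest results concern mean-field spin glasses. Subag (2021) introduced descent by orthogonal increments for the sphere. Montanari (2019) and El Alaoui, Montanari & Sellke (2021) developed incremental message passing for the cube and described its value by stochastic control. We borrow their idea of steering each increment with the Gaussian information produced by earlier increments. Later work on the cube includes Jekel, Sandhu & Shi (2024), Lopatto (2026) and Herman et al. (2026).

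Huang & Sellke (2023; 2025) proved matching limits for Lipschitz algorithms on spheres, products of spheres and, for even models, the cube. Martingale forms of the Parisi formula, which resemble (1), are due to Mourrat (2023) and Chen, Issa & Mourrat (2025). These works use covariances that depend on inner products, whereas ours depend on distances. To our knowledge, no exact threshold was known for general convex regions in either model.

**Isotropic fields.** Their global minima have been studied under radial or quadratic confinement (Mézard & Parisi, 1991; Fyodorov & Sommers, 2007; Klimovsky, 2012; Ben Arous & Kivimae, 2024). The distinction between long-range and short-range fields in Section 4 comes from that literature. Benning & Döring (2024) showed that gradient span algorithms make asymptotically deterministic progress on isotropic Gaussian functions.

**Nonconvex optimization.** Graduated smoothing (Hazan, Levy & Shalev-Shwartz, 2016) and learning rate decay (Ozgul et al., 2026) have global guarantees for structured objectives. Query lower bounds for random quadratic problems appear in Simchowitz, El Alaoui & Recht (2018). Our proofs use Gaussian conditioning as in Bolthausen (2014), the coupling method of Marton (1996) and Talagrand (1996), and the comparison method of Guerra (2003).

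## 2. Preliminaries

### 2.1. Problem Setting

We use the inner product $\langle x,y\rangle=x^\top y/d$. Norms, balls, unit vectors and gradients all refer to it. Thus $[-1,1]^d$ has radius one, and a standard Gaussian vector has norm close to one. The problem is to minimize $G=F+H$ over $\Gamma$.

**Assumption 2.1.** The set $\Gamma\subset\mathcal B(0,R)$ is nonempty, compact and convex. The function $F:\mathbb R^d\to\mathbb R$ is deterministic and convex, $\nabla F$ is $L$-Lipschitz, and $\|\nabla F\|\le L$ on $\Gamma$.

**Assumption 2.2.** The field $H$ is centered Gaussian, $H(0)=0$, and

$$
E\big(H(x)-H(y)\big)^2=\frac2d\,D\Big(\frac{\|x-y\|^2}{2}\Big),\qquad D(r)=\int_0^r\tau(s)\,ds,\qquad \tau(r)=\int e^{-\lambda r}\pi(d\lambda).
$$

Here $\pi$ is a nonzero finite measure on $(0,\infty)$ with finite moments of all orders.

Such a field has smooth paths. Apart from smoothness and a random linear term, this is the general form of a covariance with isotropic increments that is valid in all dimensions (Schoenberg, 1938).

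Put $T=\tau(0)$, and let $v:(0,T]\to[0,\infty)$ be the inverse of the decreasing function $\tau$.

**Assumption 2.3.** A stochastic gradient has the form $\nabla g(\theta,X)=\nabla G(\theta)+\mathcal R(\theta,X)$. The function $\mathcal R$ is deterministic, and the data are i.i.d. and independent of $H$. For every $\theta$, $E\mathcal R(\theta,X)=0$ and $E\|\mathcal R(\theta,X)\|^2\le\sigma^2$.

A *first-order algorithm* knows $\Gamma$, $F$ and $\tau$, and has a random seed independent of $H$. It queries the exact values of $G$ and $\nabla G$ at adaptively chosen points of $\mathbb R^d$, and outputs $\hat\theta\in\Gamma$. Its rules may be arbitrary measurable functions. Placing the data in the seed shows that this class contains GOP, Adam-GOP and projected SGD. A mini-batch at one point counts as one query.

### 2.2. Notation

We write $\Pi$ for the projection onto $\Gamma$, and $\operatorname{tr}$ for the trace divided by $d$. The process $W$ has $d$ independent standard Brownian coordinates. Conditional expectation given its path up to time $t$ is denoted by $E_t$, and

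$$\operatorname{Var}_t(Z)=E\|Z-E_tZ\|^2.$$

A quantity is *dimension-free* if it is bounded in terms of $\tau,R,L,\sigma$ and the stated accuracy parameters, uniformly in $d$, $\Gamma$ and $F$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $\Gamma$ and $F$.

One *operation* is a stochastic gradient, a projection onto $\Gamma$, an evaluation of $\nabla F$, or $O(d)$ arithmetic steps and Gaussian draws.

## 3. Theory and Algorithms

### 3.1. Planned Oriented Progression

**Definition 3.1.** A *plan* is a $\Gamma$-valued measurable function $Z$ of $(W_t)_{t\le T}$. Its cost is

$$\mathcal C(Z)=E[F(Z)+\langle Z,W_T\rangle].$$

It is *feasible* if $\operatorname{Var}_t(Z)\le v(t)$ for $0<t\le T$. Thus $\mathsf V$ is the infimum of the cost over feasible plans.

The algorithm needs a nearly optimal plan that is Lipschitz, can be computed, and meets each constraint one step early. Fix $K\ge1$, put $\delta=T/(K+2)$ and $t_k=k\delta$, and take $\kappa>0$ with

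$$2K\kappa^2\le v(t_{k+1})-v(t_{k+2})\qquad(0\le k<K).\tag{2}$$

**Lemma 3.2.** *There is a plan $Z=\zeta(b_1,\dots,b_K)$, where $b_k=W_{t_k}-W_{t_{k-1}}$, with the following properties.*

1. *$\mathcal C(Z)\le\mathsf V+2R\sqrt\delta$, and $V_k:=\operatorname{Var}_{t_k}(Z)\le v(t_{k+1})-K\kappa^2$ for $0\le k<K$.*
2. *The map $\zeta$ has a dimension-free Lipschitz constant.*
3. *For each $B\ge1$, a dimension-free number of operations produces either of the following:*
   - *given $b_1,\dots,b_k$, a random point of $\Gamma$ that estimates $E_{t_k}Z$ with mean-square error at most $1/B$;*
   - *random numbers $\hat V_0\ge\dots\ge\hat V_K=0$ that obey the variance bounds in part 1 and satisfy $E|\hat V_k-V_k|\le1/B$.*

The plan is computed by projected gradient descent on a penalized form of (1), without querying $H$. The estimate of $E_{t_k}Z$ is a sample mean of projections onto $\Gamma$. It plays the role of the average of boundary points in GOP.

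---

**Algorithm 1** Planned Oriented Progression

**Input:** the parameters $K,\kappa$, a batch size $B$, and the routines of Lemma 3.2.

1. Set $\rho_k^2=\hat V_k+(K-k)\kappa^2$ and $s_k=\tau(\rho_k^2)$ for $0\le k\le K$.
2. Let $\theta_0=\hat M_0$ be an estimate of $EZ$. Set $s_{-1}=0$, $\hat W_0=0$ and $\bar g_{-1}=0$.
3. Draw a uniformly random orthonormal family of probes $e_{k,i}$, for $0\le k<K$ and $1\le i\le B$. Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_K$.
4. For $k=0,\dots,K-1$:
   - Probe at radius $\rho_k$. With $x_{k,i}=\theta_k+\rho_ke_{k,i}$ and fresh data, set
   $$\bar g_k=\frac1B\sum_{i=1}^B\big[\nabla g(x_{k,i},X_{k,i})-\nabla F(x_{k,i})\big].$$
   - Let $Q_k$ be the projection onto the orthogonal complement of all probes and $u_1,\dots,u_k$. Set $\hat y_k=Q_k(\bar g_k-\bar g_{k-1})$.
   - Extend $\hat W$ over $[s_{k-1},s_k]$ by a Brownian bridge with total increment $\hat y_k$.
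   - Let $\hat M_{k+1}$ be the estimate of $E_{t_{k+1}}Z$ along the path $\hat W$.
   - Let $u_{k+1}$ be the unit vector along $Q_k(\hat M_{k+1}-\hat M_k+\kappa\omega_{k+1})$. Set
   $$\theta_{k+1}=\theta_k+(\rho_k^2-\rho_{k+1}^2)^{1/2}u_{k+1}.$$

**Output:** $\hat\theta=\hat M_K$.

---

Since $\rho_k^2\le v(t_{k+1})$, we have $s_k\ge t_{k+1}$. Each estimate therefore uses only the part of $\hat W$ already constructed. The probe points may lie outside $\Gamma$, but the output lies in $\Gamma$.

### 3.2. Analysis of the Updating Mechanism

The next lemma finds a Brownian motion inside every first-order algorithm. Call orthonormal random vectors $u_1,\dots,u_n$, with $n<d$, *adaptive* if each $u_k$ is determined by the seed and by the restrictions of $H$ and $\nabla H$ to $\operatorname{span}(u_1,\dots,u_{k-1})$. Let $P_k^\perp$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$.

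**Lemma 3.3.** *Let $u_1,\dots,u_n$ be adaptive, and let $a_1,\dots,a_n$ be deterministic real numbers. Put*

$$x_k=\sum_{j\le k}a_ju_j,\qquad r_k=\sum_{j>k}a_j^2,\qquad s_k=\tau(r_k),\qquad s_{-1}=0.$$

*On a suitable probability space there is a filtration $(\mathcal F_k)_{k=-1}^n$ such that the seed is $\mathcal F_{-1}$-measurable and $u_k$ is $\mathcal F_{k-1}$-measurable. There are also vectors $y_0,\dots,y_n$, with partial sums $Y_k=\sum_{j\le k}y_j$, such that:*

1. *$y_k$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $N(0,(s_k-s_{k-1})I_d)$.*
2. *$H(x_n)-\langle x_n,Y_n\rangle$ is centered Gaussian with variance at most $2Tr_0/d$.*
3. *For $1\le k\le n$,*
$$P_k^\perp\nabla H\big(x_{k-1}+\sqrt{r_{k-1}}\,u_k\big)=P_k^\perp Y_{k-1}+\eta_k,$$
*where the $\eta_k$ are martingale differences with $E\|\eta_k\|^2\le T$.*

The point $x_k$ is fixed before $y_k$ is revealed, and $\|x_n-x_k\|^2=v(s_k)$. This is the origin of the constraint in (1). Part 3 shows how probes measure the Brownian motion.

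To compare $\mathsf V$ with the global minimum, define for $\gamma\ge0$

$$\mathcal L(\gamma)=\inf_{\text{plans }Z}\Big\{\mathcal C(Z)+\frac12\int_0^T\gamma(t)\big(\operatorname{Var}_t(Z)-v(t)\big)\,dt\Big\}.$$

Every such multiplier gives a lower bound on $\mathsf V$. A nondecreasing multiplier also bounds the global minimum.

**Lemma 3.4.** *Suppose that $\gamma\ge0$ is nondecreasing, vanishes near zero, and has finite integral $\Lambda$. Then*

$$E\min_\Gamma G\ \ge\ \mathcal L(\gamma)-\frac{\Lambda R^2}{2d}-R\sqrt{\frac{2T\log d}{d}}.$$

### 3.3. Theoretical Results on Convergence

Assumptions 2.1–2.3 are in force from now on.

**Theorem 3.5.** *For every $\varepsilon>0$ there are $K,\kappa,B,d_0$, depending only on $\varepsilon,\tau,R,L,\sigma$, with the following property. For all $d\ge d_0$ and all $\Gamma$ and $F$, Algorithm 1 uses a dimension-free number of operations and satisfies*

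$$P\big(G(\hat\theta)\le\mathsf V+\varepsilon\big)\ge1-\varepsilon.$$

**Theorem 3.6.** *For every $\varepsilon>0$ there are $c>0$ and $d_0$, depending only on $\varepsilon,\tau,R,L$, with the following property. For all $d\ge d_0$ and all $\Gamma$ and $F$, every first-order algorithm with at most $cd$ queries satisfies*

$$P\big(G(\hat\theta)\le\mathsf V-\varepsilon\big)\le e^{-cd}.$$

By a union bound, the best of $e^{cd/2}$ such runs also stays above $\mathsf V-\varepsilon$ with high probability. Hence, up to any fixed error, whatever can be achieved by $e^{o(d)}$ runs of length $o(d)$ can be achieved by one run of bounded length.

The last theorem measures this run against the global optimum. Since $\min_\Gamma G$ has variance at most $TR^2/d$, it suffices to consider its expectation.

**Theorem 3.7.** *Let $\alpha\in(0,1)$ satisfy $r\tau(r)\ge\alpha D(r)$ for $0\le r\le R^2$. Then*

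$$\mathsf V\le E\min_\Gamma\big(F+\sqrt\alpha\,H\big)+o(1).$$

*In particular, if $F=0$, then $\mathsf V\le\sqrt\alpha\,E\min_\Gamma G+o(1)$ for every convex region.*

Such an $\alpha$ exists for every $\tau$ and $R$. Consider the long-range fields

$$\tau(r)=(1+r)^{\alpha-1},\qquad 0<\alpha<1,\tag{3}$$

whose increments grow like $\|x-y\|^\alpha$ at large distances. They satisfy the hypothesis for all $R$, because

$$r\tau(r)=(1+r)^\alpha-(1+r)^{\alpha-1}\ge(1+r)^\alpha-1=\alpha D(r).$$

For example, when $\alpha=1/2$ and $F=0$, one run attains at least $1/\sqrt2$ of the global optimum, up to $\varepsilon$, whatever the shape of $\Gamma$.

## 4. Two Test Landscapes

The first example is a quadratic bowl with arbitrary spectrum.

**Proposition 4.1.** *Let $F(\theta)=\frac12\langle\theta,A\theta\rangle$, where $\mu I\preceq A\preceq\mu'I$ for fixed $0<\mu\le\mu'$. Let $\Gamma=\mathcal B(0,R)$ with $R^2\ge T/\mu^2$. Then*

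$$\mathsf V=-\frac12\int_0^T\min_{z\ge0}\Big\{\operatorname{tr}(A+zI)^{-1}+z\,|v'(t)|\Big\}\,dt+o(1).\tag{4}$$

*If $|v'|^{-1/2}$ is convex, then $\mathsf V=E\min_\Gamma G+o(1)$.*

For the fields (3), $|v'(t)|^{-1/2}$ is a multiple of $t^{(2-\alpha)/(2-2\alpha)}$, which is convex. On these landscapes, one run of Algorithm 1 finds the global minimum value to any fixed accuracy.

The second example has the squared-exponential covariance.

**Proposition 4.2.** *Let $F=0$ and $\tau(r)=e^{-r}$. Then $\mathsf V\ge-2$ for every $\Gamma$. For $\Gamma=\mathcal B(0,R)$ with $R\ge2$, we have $E\min_\Gamma G\le-c_0\sqrt{\log R}$, where $c_0>0$ is an absolute constant.*

For a large fixed $R$, multi-start GOP therefore needs either runs of length $\Omega(d)$ or $e^{\Omega(d)}$ starting points to approach the global minimum. The same holds for every first-order method.

## 5. Conclusion and Discussion

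### 5.1. Summary

For a convex bowl with Gaussian ripples, the reach of first-order optimization over any convex region is the value of the convex program (1). A wide-to-narrow search attains it from one start, without an alignment condition.

### 5.2. Future Work

The results are average-case statements, and Algorithm 1 must know $F$ and $\tau$. Its nested Monte Carlo planning has a cost that grows very rapidly with $1/\varepsilon$, so a practical version needs a better solver for (1). We do not know whether the factor $\sqrt\alpha$ is sharp, or how close the original GOP update comes to $\mathsf V$.

## A. Theory and Proofs

We use the standard Gaussian inequalities of Dudley, Borell, Sudakov and Sudakov–Fernique (see Adler & Taylor, 2007), and the Gaussian Poincaré inequality. The costs of any two plans differ by at most $C_0=2R(L+\sqrt T)$. For every plan, $\operatorname{Var}_t(Z)$ is nonincreasing in $t$, is at most $R^2$, and vanishes for $t\ge T$.

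### A.1. Two Auxiliary Lemmas

**Lemma A.1.** *For every $\varepsilon>0$ there are $\eta\in(0,1)$ and $c'>0$, depending only on $\varepsilon,T,R$, such that the following holds with probability at least $1-e^{-c'd}$:*

$$|H(x)-H(y)|\le\varepsilon\quad\text{for all }x,y\in\mathcal B(0,R+1)\text{ with }\|x-y\|\le\eta.$$

*Proof.* The increments have variance at most $T\|x-y\|^2/d$. The ball can be covered by $(3(R+1)/r)^d$ balls of radius $r\le1$. Dudley's bound makes the expected supremum at most

$$C\sqrt T\int_0^\eta\sqrt{\log(3(R+1)/r)}\,dr.$$

Choose $\eta$ so that this is at most $\varepsilon/2$, and apply Borell's inequality with variance $T\eta^2/d$. □

**Lemma A.2.** *(a) Let $0=s_{-1}<s_0\le\dots\le s_n=T$, and let $y_k\sim N(0,(s_k-s_{k-1})I_d)$ be independent. Let $Z,c_0,\dots,c_n$ be $\Gamma$-valued random vectors. Suppose, for each $k$, that $(c_k,y_0,\dots,y_{k-1})$ is independent of $(y_k,\dots,y_n)$ and that $E\|Z-c_k\|^2\le v(s_k)$. Then*

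$$E\Big[F(Z)+\Big\langle Z,\sum_ky_k\Big\rangle\Big]\ge\mathsf V.$$

*(b) For every plan $Z$ and $0<h<T$ there is a plan $Z'$, depending only on the path up to time $T-h$, such that*

$$\operatorname{Var}_t(Z')\le\operatorname{Var}_{t+h}(Z)\ \ (t\ge0),\qquad \mathcal C(Z')\le\mathcal C(Z)+R\sqrt h.$$

*Proof.* (a) Let $\bar Z$ and $\bar c_k$ be the conditional expectations given $(y_0,\dots,y_n)$. Then $\bar Z\in\Gamma$, and $\bar c_k$ depends only on $y_0,\dots,y_{k-1}$. Regard $\bar Z$ as a plan by identifying $y_k$ with $W_{s_k}-W_{s_{k-1}}$. For $s_{k-1}<t\le s_k$,

$$\operatorname{Var}_t(\bar Z)\le E\|\bar Z-\bar c_k\|^2\le v(s_k)\le v(t).$$

So $\bar Z$ is feasible. By Jensen's inequality, its cost is at most the stated expectation.

(b) Put $W'_t=W_{t+h}-W_h$ for $t\le T-h$. Let $Z'=E[Z\mid W']$, regarded as a function of the Brownian motion $W'$. The vector $E[E_{t+h}Z\mid W']$ depends only on $W'$ up to time $t$. This gives the variance bound, since conditional expectation is a contraction. The cost of $Z'$ is at most $EF(Z)+E\langle Z,W_T-W_h\rangle\le\mathcal C(Z)+R\sqrt h$. □

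### A.2. Proof of Lemma 3.2

Work in the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $b=(b_1,\dots,b_K)$, with norm $\|\zeta\|_*=(E\|\zeta\|^2)^{1/2}$. The map $N_k=I-E_{t_k}$ is an orthogonal projection on this space. Put $\ell_k=\sqrt{v(t_{k+2})}>0$ for $0\le k<K$, and define

$$J(\zeta)=E\Big[F(\zeta)+\Big\langle\zeta,\sum_kb_k\Big\rangle\Big]+\beta\sum_{k<K}\big(\|N_k\zeta\|_*-\ell_k\big)_+^2 .$$

For $\Gamma$-valued $\zeta$, the first term is $\mathcal C(\zeta)$.

Apply Lemma A.2(b) with $h=2\delta$ to a nearly optimal feasible plan, and then condition on $b$. As in Lemma A.2(a), conditioning increases neither the cost nor the variances at the times $t_k$. We obtain a $\Gamma$-valued $\zeta'$ with zero penalty and $J(\zeta')\le\mathsf V+\frac32R\sqrt\delta$.

The function $J$ is convex, and its gradient is Lipschitz with constant $L'=L+2K\beta$. Projected gradient descent from the constant $\zeta^0=\Pi(0)$ reads

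$$
\zeta^{j+1}=\Pi\Big(\zeta^j-\frac1{L'}\Big[\nabla F(\zeta^j)+\sum_kb_k+2\beta\sum_{k<K}\Big(1-\frac{\ell_k}{\|N_k\zeta^j\|_*}\Big)_+N_k\zeta^j\Big]\Big).\tag{5}
$$

Its standard guarantee, whose proof holds in any Hilbert space (Beck & Teboulle, 2009), is

$$J(\zeta^j)\le J(\zeta')+\frac{L'\|\zeta^0-\zeta'\|_*^2}{2j}\le J(\zeta')+\frac{2L'R^2}{j}.$$

Take $\zeta=\zeta^j$ with $j=\lceil4L'R/\sqrt\delta\rceil$. Then $J(\zeta)\le\mathsf V+2R\sqrt\delta$, which proves the cost bound. It also bounds the penalty term by $C_0+2R\sqrt\delta$. A sufficiently large dimension-free $\beta$ therefore gives $V_k\le\ell_k^2+K\kappa^2$. Part 1 follows from (2).

Let $\lambda_j$ be the Lipschitz constant of $\zeta^j$ for the distance $\sum_k\|b_k-b_k'\|$. Integrating out some variables does not increase a Lipschitz constant. Hence (5) gives $\lambda_{j+1}\le3\lambda_j+1/L'$, which proves part 2.

For part 3, we show by induction that $\zeta^j(b)$ can be estimated by a point of $\Gamma$, to any prescribed mean-square accuracy, at a dimension-free cost that is uniform in $b$. This is clear for $j=0$.

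Suppose it holds for $j$. Averaging over $m$ independent Gaussian completions of $b_1,\dots,b_k$ estimates $E_{t_k}\zeta^j$, with sampling variance at most $R^2/m$. A further average over independent copies of $b$ estimates $\|N_k\zeta^j\|_*^2$. Since $\ell_k>0$, the right side of (5) is a Lipschitz function of these bounded quantities and of $\zeta^j(b)$, uniformly in $b$. This completes the induction.

The same averages estimate $E_{t_k}Z$ and $V_k$. Finally, clip the estimates of $V_k$ to $[0,v(t_{k+1})-K\kappa^2]$ and take running minima. This does not increase their maximal error. □

### A.3. Proof of Lemma 3.3

**Expansion.** With $f_x=e^{-\lambda\|x\|^2/2}$, Assumption 2.2 gives

$$d\,E[H(x)H(y)]=\int\Big[(1-f_x)(1-f_y)+f_xf_y\sum_{p\ge1}\frac{\lambda^p\langle x,y\rangle^p}{p!}\Big]\frac{\pi(d\lambda)}\lambda .$$

Fix an orthonormal basis of $L^2(\pi)$, indexed by $l$. Let $\varphi_{0,l}(r)$ be the coefficients of $\lambda\mapsto(1-e^{-\lambda r/2})/\sqrt\lambda$. For $p\ge1$, let $\varphi_{p,l}(r)$ be those of $\lambda\mapsto e^{-\lambda r/2}\sqrt{\lambda^{p-1}/p!}$. We may then realize

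$$H(x)=d^{-1/2}\sum_{p,l}\varphi_{p,l}(\|x\|^2)\,J^{p,l}[x,\dots,x].\tag{6}$$

Here the $J^{p,l}$ are independent $p$-linear forms with i.i.d. standard Gaussian entries in an orthonormal basis. Since $H$ has smooth paths, the Itô–Nisio theorem gives almost sure convergence of (6) in $C^1$ on compact sets.

**Filtration.** Let $\mathcal F_{-1}$ be generated by the seed. To form $\mathcal F_k$, complete $u_1,\dots,u_k$ to an orthonormal basis in an $\mathcal F_{k-1}$-measurable way. Reveal all entries of all $J^{p,l}$ that have at most one index greater than $k$. Also reveal a fresh standard Gaussian vector $\omega'_k$.

By (6), $\mathcal F_k$ determines $H$ and $\nabla H$ on $\operatorname{span}(u_1,\dots,u_k)$. It therefore determines $u_{k+1}$.

The revealed entries describe the projection of each tensor onto a subspace. These subspaces increase with $k$, do not depend on the completion of the basis, and are determined one step in advance. Orthogonal components of a standard Gaussian are independent. By induction, given $\mathcal F_{k-1}$, the entries with at least two indices greater than $k-1$ are i.i.d. standard Gaussian. Call these entries *fresh*.

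**Increments.** Define $h$ by the series (6), with $\varphi_{p,l}(\|x\|^2)$ replaced by $\varphi_{p,l}(r_0)$. Put

$$\xi(q)=\sum_{p,l}\varphi_{p,l}(r_0)^2q^p,\qquad q_k=\|x_k\|^2=r_0-r_k.$$

Then $\xi'(q)=\tau(r_0-q)$ for $0\le q\le r_0$, so $\xi'(q_k)=s_k$. Also $\xi(r_0)=2D(r_0/2)\le Tr_0$.

Let $g_k=P_k^\perp\nabla h(x_k)$ and $g_{-1}=0$. The following computations apply to partial sums of the series and pass to the limit in $L^2$. Because the radial factors contribute to $\nabla H(x_n)$ only in the direction $x_n$,

$$h(x_n)=H(x_n),\qquad g_n=P_n^\perp\nabla H(x_n).\tag{7}$$

Let $1\le k<i$. The $i$-th coordinate of $g_k-P_k^\perp g_{k-1}$ involves the entries with exactly one index equal to $i$, all other indices at most $k$, and at least one index equal to $k$. These entries are fresh, and they are disjoint for different $i$. Summing their squared coefficients gives $(\xi'(q_k)-\xi'(q_{k-1}))/d$. Thus, given $\mathcal F_{k-1}$,

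$$g_k-P_k^\perp g_{k-1}\sim N\big(0,(s_k-s_{k-1})P_k^\perp\big).\tag{8}$$

This also holds for $k=0$, where only the terms with $p=1$ contribute.

For $k\ge1$, the remainder

$$\epsilon_k=h(x_k)-h(x_{k-1})-a_k\langle g_{k-1},u_k\rangle$$

involves the entries whose indices are all at most $k$, with at least two equal to $k$. These are fresh and distinct from the entries in (8). So $\epsilon_k$ is conditionally centered Gaussian and independent of (8). Its variance is deterministic and at most $(\xi(q_k)-\xi(q_{k-1}))/d$. Likewise, $\epsilon_0=h(0)$ is independent of $g_0$ and has variance $\xi(0)/d$.

**Conclusion.** Set

$$y_k=g_k-P_k^\perp g_{k-1}+\sqrt{s_k-s_{k-1}}\,(I-P_k^\perp)\omega_k'.$$

Part 1 follows from (8). Induction gives $g_k=P_k^\perp Y_k$, so $\langle g_{k-1},u_k\rangle=\langle Y_{k-1},u_k\rangle$. By (7) and summation by parts,

$$H(x_n)-\langle x_n,Y_n\rangle=\sum_{k=0}^n\big(\epsilon_k-\langle x_k,y_k\rangle\big).$$

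The $k$-th summand is $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, is centered Gaussian with deterministic variance. The variances sum to at most $(\xi(r_0)+Tr_0)/d$. This proves part 2.

For part 3, apply (7) and (8) to the coefficients $(a_1,\dots,a_{k-1},\sqrt{r_{k-1}})$. They give the same $r_0$, hence the same $h$ and $g_{k-1}$. The conditional covariance of $\eta_k$ is $(T-s_{k-1})P_k^\perp$. □

### A.4. Proof of Lemma 3.4

We use Guerra's comparison, in its form with Ruelle cascades. By symmetry, $-E\min_\Gamma G=E\max_\Gamma(H-F)$.

On multipliers supported in a fixed interval $[t_1,T]$ with $t_1>0$, the functional $\mathcal L$ is Lipschitz in $L^1$. We may therefore assume that $\gamma=0$ on $[0,t_1)$ and $\gamma=\gamma_j$ on $[t_j,t_{j+1})$. Here $t_1<\dots<t_{m+1}=T$ is a new partition, and $0<\gamma_1<\dots<\gamma_m$.

**Cascade.** Take a tree of depth $m$ in which every inner vertex has countably many children. Label the edges leaving each vertex of depth $j-1$ by an independent Poisson process with intensity $\lambda_je^{-\lambda_ju}\,du$, where $\lambda_j=d\cdot\gamma_j$. Let $U_\nu$ be the sum of the labels leading to the leaf $\nu$.

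Independently, give each leaf a Brownian path $(W^\nu,w^\nu)$ in $\mathbb R^d\times\mathbb R$. All leaves share the path on $[0,t_1]$, and each edge of depth $j$ supplies an independent piece on $[t_j,t_{j+1}]$.

If $(u_i)$ is Poisson with intensity $\lambda e^{-\lambda u}du$ and the marks $X_i$ are i.i.d., then

$$\max_i(u_i+X_i)\overset{\rm law}=\max_iu_i+\lambda^{-1}\log Ee^{\lambda X_1}.$$

Apply this from the leaves to the root. The required exponential moments of the Gumbel maxima are finite because $\lambda_{j-1}<\lambda_j$. For a path functional $X$ with all exponential moments, we obtain

$$E\max_\nu(U_\nu+X_\nu)=E\max_\nu U_\nu+\mathcal E(X).\tag{9}$$

Here $\mathcal E(X)$ results from applying $X\mapsto\lambda_j^{-1}\log E[e^{\lambda_jX}\mid\text{path up to }t_j]$ for $j=m,\dots,1$, and then taking the expectation.

**Comparison.** Divide $\Gamma$ into at most $d$ nonempty shells of the form $S=\{x\in\Gamma:\ s\le\|x\|^2\le s+R^2/d\}$. On one shell, define

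$$\Xi(x,\nu)=H(x)+\sqrt{s/d}\,(w^\nu_T-w^\nu_{t_1}),\qquad \Xi'(x,\nu)=\langle x,W_T^\nu\rangle+d^{-1/2}\int_{t_1}^T\sqrt{v}\,dw^\nu .$$

Suppose the paths of two leaves separate at time $t$, and put $r=\|x-x'\|^2/2$. The variances of the increments of $\Xi$ and $\Xi'$, multiplied by $d$, are respectively

$$2D(r)+2s(T-t)\qquad\text{and}\qquad 2tr+(T-t)(\|x\|^2+\|x'\|^2)+2\int_t^Tv.$$

The first is at most the second, because

$$D(r)-tr\le\int_0^\infty(\tau(u)-t)_+\,du=\int_t^Tv,\tag{10}$$

with equality at $r=v(t)$.

Apply the Sudakov–Fernique inequality given $U$, with common means $U_\nu-F(x)$, and then use (9). This gives

$$E\max_S(H-F)+\frac{s\Lambda}2\le\mathcal E\Big(\max_{x\in S}\{\langle x,W_T\rangle-F(x)\}\Big)+\frac12\int\gamma v .$$

Put $\psi(y)=\max_{x\in\Gamma}\{\langle x,y\rangle-F(x)-\frac\Lambda2\|x\|^2\}$. Since $\|x\|^2\le s+R^2/d$ on $S$,

$$E\max_S(H-F)\le\mathcal E(\psi(W_T))+\frac12\int\gamma v+\frac{\Lambda R^2}{2d}.\tag{11}$$

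**Control representation.** We follow Auffinger & Chen (2015). By the Cole–Hopf formula, $\mathcal E(\psi(W_T))=\Phi(0,0)$, where

$$\partial_t\Phi+\tfrac12\sum_i\partial_{ii}\Phi+\tfrac{\gamma}2\|\nabla\Phi\|^2=0,\qquad\Phi(T,\cdot)=\psi.$$

The gradient of $\psi$ is bounded and Lipschitz, and the Cole–Hopf steps preserve both properties. Hence $dX_t=\gamma(t)c_t\,dt+dW_t$, with $c_t=\nabla\Phi(t,X_t)$ and $X_0=0$, has a strong solution. Let the plan $Z$ be the maximizer defining $\psi(X_T)$. Itô's formula gives

$$\Phi(0,0)=E\psi(X_T)-\frac12E\int\gamma\|c_t\|^2dt=E\Big[\langle Z,W_T\rangle-F(Z)-\frac12\int\gamma\|Z-c_t\|^2dt\Big].$$

We have $E\|Z-c_t\|^2\ge\operatorname{Var}_t(Z)$. After replacing $W$ by $-W$, we conclude that the right side of (11) is at most $-\mathcal L(\gamma)+\Lambda R^2/(2d)$.

Each shell maximum is sub-Gaussian about its mean, with variance proxy $TR^2/d$. Maximizing over the shells therefore adds at most $R\sqrt{2T\log d/d}$. □

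### A.5. Proof of Theorem 3.5

Choose $K$ so that $2R\sqrt\delta\le\varepsilon/3$. Let $\eta$ be given by Lemma A.1 with tolerance $\varepsilon/3$. Choose $\kappa$ satisfying (2) and $2\kappa\sqrt K\le\eta$. For fixed $B$, the operation count is dimension-free by Lemma 3.2.

It suffices to show that the failure probability tends to zero along every sequence of problems with $B\to\infty$ and $B/d\to0$. Indeed, if no pair $(B,d_0)$ worked, we could select for each $B$ a counterexample with $d\ge B^2$. Write $x\approx x'$ when the norm of $x-x'$ tends to zero in probability along the sequence.

**Step 1: the Brownian motion.** Condition on $\theta_0$ and the radii, which are independent of $H$. The field $H(\theta_0+\cdot)-H(\theta_0)$ has the law of $H$. Put the data and all internal randomness in the seed. Then the directions

$$e_{0,1},\dots,e_{0,B},\ u_1,\ e_{1,1},\dots,e_{1,B},\ u_2,\ \dots,\ u_K$$

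are adaptive. Apply Lemma 3.3 with coefficient zero on every probe and coefficient $(\rho_{k-1}^2-\rho_k^2)^{1/2}$ on $u_k$.

The Gaussian increments at probe indices vanish. Denote the remaining ones by $y_0,\dots,y_K$, and their partial sums by $Y_k$. They are independent of each other and of the seed. Their variances are $s_k-s_{k-1}$, with $s_k$ as in Algorithm 1, and $s_K=T$.

Build $W$ from the $y_k$ in the way that $\hat W$ is built from the $\hat y_k$. Use the same centered bridges, and one more for the last interval. Then $W$ is a Brownian motion on $[0,T]$, independent of the probes, the $\omega_k$, the radii and $\theta_0$. Since $H(\theta_0)\approx0$, part 2 of Lemma 3.3 gives

$$H(\theta_K)\approx\langle\theta_K-\theta_0,W_T\rangle.\tag{12}$$

**Step 2: the algorithm observes $W$.** The range of $Q_k$ is orthogonal to all directions up to and including the probes of round $k$. Part 3 of Lemma 3.3 therefore gives

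$$Q_k\bar g_j=Q_k(Y_j+\bar\eta_j)\qquad(0\le j\le k).$$

Here $\bar\eta_j$ is an average of $B$ martingale differences plus an average of $B$ gradient errors, so $E\|\bar\eta_j\|^2\le2(T+\sigma^2)/B$. Thus $\hat y_k\approx Q_ky_k$.

The vector $y_k$ is independent of $Q_k$, so $E\|y_k-Q_ky_k\|^2\le TK(B+1)/d$. Hence $\hat y_k\approx y_k$, and $\hat W\approx W$ uniformly on $[0,s_{K-1}]$.

Evaluate the plan $Z$ on $W$, and put $M_k=E_{t_k}Z$. Parts 2 and 3 of Lemma 3.2 give $\hat M_k\approx M_k$ for all $k$. In particular, $\hat\theta\approx Z$.

**Step 3: the iterates follow the plan.** Put $\Delta_k=M_k-M_{k-1}+\kappa\omega_k$. Martingale increments are orthogonal in expectation, and the $M_k$ are bounded Lipschitz functions of Gaussian vectors. By the Poincaré inequality, the inner products of the $\Delta_k$ have variance $O(1/d)$. Therefore

$$\langle\Delta_j,\Delta_k\rangle\approx0\ \ (j\ne k),\qquad\|\Delta_k\|^2\approx V_{k-1}-V_k+\kappa^2\approx\rho_{k-1}^2-\rho_k^2.\tag{13}$$

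The probes span a uniformly random subspace of dimension $KB=o(d)$ that is independent of $\Delta_k$. So the projection of $\Delta_k$ on this subspace is negligible.

Suppose that $u_j\approx\Delta_j/\|\Delta_j\|$ for $j\le k$. By (13), $Q_k\Delta_{k+1}\approx\Delta_{k+1}$. Moreover, all $\|\Delta_j\|$ exceed $\kappa/2$ with probability tending to one. It follows that $u_{k+1}\approx\Delta_{k+1}/\|\Delta_{k+1}\|$. By induction and (13), $\theta_k-\theta_{k-1}\approx\Delta_k$ for every $k$. Hence

$$\theta_K\approx Z+\kappa\sum_k\omega_k.\tag{14}$$

**Step 4: the value.** The vectors $\theta_0$ and $\omega_k$ are independent of $W_T$, so their inner products with it are negligible. By (12) and (14), $H(\theta_K)\approx\langle Z,W_T\rangle$. Another application of the Poincaré inequality gives

$$F(\hat\theta)+H(\theta_K)\approx F(Z)+\langle Z,W_T\rangle\approx\mathcal C(Z)\le\mathsf V+\varepsilon/3.$$

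By (14), $\|\hat\theta-\theta_K\|\le2\kappa\sqrt K\le\eta$ with probability tending to one. Lemma A.1 then gives $H(\hat\theta)\le H(\theta_K)+\varepsilon/3$ with probability tending to one. □

### A.6. Proof of Theorem 3.6

Count the output as one more query, and let $n<d$ be the total number. Apply Gram–Schmidt to the queries, adding an arbitrary new direction whenever a query lies in the existing span. This gives adaptive directions $u_1,\dots,u_n$ whose span contains $\hat\theta$.

Take $\eta$ from Lemma A.1 with tolerance $\varepsilon/4$, and decrease it so that $(L+\sqrt T)\eta\le\varepsilon/4$. The Euclidean ball of radius $R$ in $\mathbb R^n$ has an $\eta$-net with at most $(1+2R/\eta)^n$ points.

Suppose that the event of Lemma A.1 holds and $G(\hat\theta)\le\mathsf V-\varepsilon$. For some net point $a$, the vector $x_n=\sum_ja_ju_j$ is within $\eta$ of $\hat\theta$. So is $\Pi x_n$. Therefore

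$$\operatorname{dist}(x_n,\Gamma)\le\eta,\qquad F(\Pi x_n)+H(x_n)\le\mathsf V-\tfrac34\varepsilon+L\eta.\tag{15}$$

We bound the probability of (15) for a fixed $a$, using the notation of Lemma 3.3. By part 2 of that lemma, this probability is at most $\exp(-\varepsilon^2d/(64TR^2))+P(\Omega)$, where

$$\Omega=\Big\{\operatorname{dist}(x_n,\Gamma)\le\eta,\ \ F(\Pi x_n)+\langle x_n,Y_n\rangle\le\mathsf V-\tfrac12\varepsilon+L\eta\Big\}.$$

Assume that $P(\Omega)>0$. Let $\mathbb Q=P(\cdot\mid\Omega)$, whose relative entropy with respect to $P$ is $\mathcal I=\log(1/P(\Omega))$.

Talagrand's (1996) inequality states that a law on $\mathbb R^d$ can be transported to $N(0,I_d)$ with mean squared Euclidean displacement at most twice its relative entropy with respect to $N(0,I_d)$. For an absolutely continuous law, the map given by successive conditional quantiles achieves this bound.

For indices with $s_k>s_{k-1}$, write $y_k=\sqrt{s_k-s_{k-1}}\,z_k$. Apply this map to the $\mathbb Q$-conditional law of $z_k$ given $\mathcal F_{k-1}$, and call the image $\tilde z_k$. Then $\tilde z_k$ is $\mathcal F_k$-measurable. Under $\mathbb Q$, it is standard Gaussian and independent of $\mathcal F_{k-1}$. The chain rule for relative entropy gives

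$$\sum_kE_{\mathbb Q}\|z_k-\tilde z_k\|^2\le2\mathcal I/d.$$

By the Cauchy–Schwarz inequality, $\tilde Y=\sum_k\sqrt{s_k-s_{k-1}}\,\tilde z_k$ satisfies

$$E_{\mathbb Q}\|Y_n-\tilde Y\|\le\sqrt{2T\mathcal I/d}.$$

Set $Z=\Pi x_n$ and $c_k=\Pi x_k$. The vector $c_k$ is $\mathcal F_{k-1}$-measurable. Since $\Pi$ is nonexpansive,

$$\|Z-c_k\|^2\le\|x_n-x_k\|^2=v(s_k).$$

Lemma A.2(a) therefore applies under $\mathbb Q$, and yields

$$
\begin{aligned}
\mathsf V&\le E_{\mathbb Q}\big[F(Z)+\langle x_n,Y_n\rangle+\langle Z-x_n,\tilde Y\rangle+\langle x_n,\tilde Y-Y_n\rangle\big]\\
&\le\mathsf V-\tfrac12\varepsilon+(L+\sqrt T)\eta+R\sqrt{2T\mathcal I/d}.
\end{aligned}
$$

Thus $\mathcal I\ge\varepsilon^2d/(32TR^2)$. A union bound over the net gives

$$P\big(G(\hat\theta)\le\mathsf V-\varepsilon\big)\le e^{-c'd}+2\Big(1+\frac{2R}\eta\Big)^n\exp\Big(-\frac{\varepsilon^2d}{64TR^2}\Big).$$

This proves the theorem for small $c$ and large $d$. □

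### A.7. Proof of Theorem 3.7

Fix an integer $m\ge2$, and put $h=T/m$ and $t_k=kh$. Let $\mathcal K$ be the set of $k\in\{1,\dots,m-1\}$ with $v(t_k)\le R^2$.

Suppose a plan satisfies $\operatorname{Var}_{t_k}(Z)\le v(t_k)$ for $k\in\mathcal K$. The same inequality then holds for all $1\le k\le m$, so Lemma A.2(b) turns it into a feasible plan. Hence $\mathcal C(Z)\ge\mathsf V-R\sqrt h$.

These are finitely many convex constraints, and constant plans satisfy them strictly. By Lagrange duality there are $\mu_k\ge0$ such that every plan satisfies

$$\mathcal C(Z)+\sum_{k\in\mathcal K}\mu_k\big(\operatorname{Var}_{t_k}(Z)-v(t_k)\big)\ge\mathsf V-R\sqrt h.\tag{16}$$

Substituting a constant plan gives $\sum_k\mu_kv(t_k)\le C_0+R\sqrt h$. For fixed $m$, the $\mu_k$ are therefore dimension-free.

The field $\sqrt\alpha H$ satisfies Assumption 2.2 with horizon $\alpha T$ and inverse function $t\mapsto v(t/\alpha)$. A plan for this horizon is also a plan for horizon $T$, with the same cost. For such a plan and $k\in\mathcal K$,

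$$\int_{\alpha t_k}^{\alpha T}\operatorname{Var}_t(Z)\,dt=\int_{\alpha t_k}^{T}\operatorname{Var}_t(Z)\,dt\ge(1-\alpha)t_k\operatorname{Var}_{t_k}(Z).$$

The equality case of (10) and the hypothesis at $r=v(t_k)$ give

$$\int_{\alpha t_k}^{\alpha T}v(t/\alpha)\,dt=\alpha\big(D(v(t_k))-t_kv(t_k)\big)\le(1-\alpha)t_k\,v(t_k).$$

On $[0,\alpha T]$, define the nondecreasing function

$$\gamma=\sum_{k\in\mathcal K}\frac{2\mu_k}{(1-\alpha)t_k}\mathbf 1_{[\alpha t_k,\alpha T]}.$$

Its integral is dimension-free. The last two inequalities and (16) show that $\mathcal L(\gamma)\ge\mathsf V-R\sqrt h$, where $\mathcal L$ is formed for the field $\sqrt\alpha H$. Lemma 3.4 gives

$$E\min_\Gamma(F+\sqrt\alpha H)\ge\mathsf V-R\sqrt{T/m}-o(1).$$

Since $m$ is arbitrary, the theorem follows. □

### A.8. Proofs of Propositions 4.1 and 4.2

Let $F(\theta)=\frac12\langle\theta,A\theta\rangle$ with $A\succeq0$. Let $z$ be continuous and nondecreasing on $[0,T]$, with $z(0)=0$ and $\int z|v'|<\infty$. Assume that $A_t=A+z(t)I$ is invertible for $t>0$.

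By martingale representation, a plan has the form $Z=EZ+\int U_t\,dW_t$. Then

$$E\langle Z,W_T\rangle=E\int_0^T\operatorname{tr}U_t\,dt,\qquad \operatorname{Var}_t(Z)=E\int_t^T\operatorname{tr}(U_s^\top U_s)\,ds.$$

Fubini's theorem and completion of the square give

$$
\begin{aligned}
\mathcal C(Z)+\frac12\int\big(\operatorname{Var}_t(Z)-v(t)\big)\,dz(t)
&\ge E\int\Big[\frac12\operatorname{tr}(U_t^\top A_tU_t)+\operatorname{tr}U_t-\frac12z|v'|\Big]dt\\
&\ge-\frac12\int\big[\operatorname{tr}A_t^{-1}+z|v'|\big]dt .
\end{aligned}\tag{17}
$$

In particular, the last expression is a lower bound on $\mathsf V$.

*Proof of Proposition 4.1.* Let $z(t)$ be the minimizer in (4), and let $\mathsf V_0$ be the right side of (4) without its error term. Since $|v'(t)|=1/|\tau'(v(t))|$ decreases from infinity, $z$ is continuous, nondecreasing and zero near the origin. It satisfies

$$\operatorname{tr}A_t^{-2}\le|v'(t)|,\quad\text{with equality when }z(t)>0.$$

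Also $z(T)\le|\tau'(0)|^{1/2}$. Inequality (17) gives $\mathsf V\ge\mathsf V_0$.

The Gaussian vector $Z^0=-\int A_t^{-1}dW_t$ satisfies the variance constraints. Its cost is

$$-\frac12\int\big[\operatorname{tr}A_t^{-1}+z(t)\operatorname{tr}A_t^{-2}\big]dt=\mathsf V_0.$$

Its covariance is at most $(T/\mu^2)I\preceq R^2I$, so $E\|Z^0-\Pi Z^0\|^2=O(1/d)$. Moreover,

$$\operatorname{Var}_t(\Pi Z^0)\le E\|\Pi Z^0-\Pi E_tZ^0\|^2\le\operatorname{Var}_t(Z^0).$$

So $\Pi Z^0$ is feasible and has cost $\mathsf V_0+o(1)$. This proves (4).

The function $\phi(z)=(\operatorname{tr}(A+zI)^{-2})^{-1/2}$ is increasing and concave, since it is a power mean of order $-2$ of affine functions. Hence

$$z(t)=\phi^{-1}\big(\max\{|v'(t)|^{-1/2},\phi(0)\}\big)$$

is convex whenever $|v'|^{-1/2}$ is. In that case $\gamma=z'$ is nondecreasing, and (17) gives $\mathcal L(\gamma)\ge\mathsf V_0$. Lemma 3.4 yields $E\min_\Gamma G\ge\mathsf V-o(1)$. The reverse inequality follows from Theorem 3.5 and the concentration of $\min_\Gamma G$. □

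*Proof of Proposition 4.2.* Here $T=1$ and $v(t)=\log(1/t)$. Taking $A=0$ and $z(t)=\sqrt t$ in (17) gives

$$\mathsf V\ge-\int_0^1t^{-1/2}dt=-2.$$

By volume comparison, $\mathcal B(0,R)$ contains at least $R^d$ points at mutual distances at least one. The increments of $H$ between these points have variance at least $2(1-e^{-1/2})/d$. Sudakov's minoration gives $E\max_\Gamma H\ge c_0\sqrt{\log R}$, and the claim follows by symmetry. □
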